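# Adaptive non-parametric estimation under dependence: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asin and Johannes (2016) showed that a fully data-driven orthogonal series estimator of a density or a regression function, computed from β-mixing observations, attains the minimax rate for independent data. We give a short proof of this theorem that treats both models at once. It uses neither Talagrand's inequality nor a coupling. Both are replaced by an elementary bound on the increments of a smoothed Euclidean norm. The estimator and the hypotheses are unchanged. The result is an oracle inequality for every sample size, and it allows a smaller penalty constant.

## 1 Introduction

Let $f\in L_2[0,1]$ be a density or a regression function, to be estimated from $n$ consecutive observations of a stationary process. An orthogonal series estimator of $f$ requires a choice of dimension, and the best choice depends on the unknown smoothness of $f$. Asin and Johannes (2016), cited below as [AJ], select the dimension by a rule in the spirit of Goldenshluger and Lepski (2011), with a penalty that does not involve the mixing coefficients. Their main result, Theorem 4.8 for densities and Theorem 4.16 for regression, states that this estimator keeps the rate of the independent case if the β-mixing coefficients decay fast enough.

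Their proof follows the established route for such problems, taken for example by Baraud, Comte and Viennet (2001), Comte and Merlevède (2002) and Lerasle (2009). Blocks of observations are replaced by independent copies (Berbee, 1979), the inequality of Talagrand (1996) is applied to the copies, and its variance terms are controlled by the inequalities of Viennet (1997). In addition, [AJ] import a lemma of Comte and Johannes (2012) on the selection rule, and they run the argument separately for each model.

The proof given here needs none of these results. It rests on the inequality
$$N(x+v)-N(x)\le\Big\langle \frac{x}{N(x)},v\Big\rangle+\frac{|v|^2}{4H},\qquad N(x)=\sqrt{4H^2+|x|^2},\tag{1.1}$$
for $x,v\in\mathbb R^k$ and $H>0$, which is the tangent bound for the square root. Applied along the partial sums of the blocks, it reduces a vector problem to a scalar one. Since $N$ is Lipschitz, dependence and unbounded errors each cost only an additive term. From the earlier proof we keep the alternating blocks, the threshold $n^{1/4}$ for the errors, and the idea of bounding a covariance both by a joint density and by a mixing coefficient (see also Bosq, 1998).

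The other ingredients also have precedents. Inequality (1.1) is a form of the regret bound for online gradient descent, and Rakhlin and Sridharan (2015) turn such bounds into martingale tail inequalities. Exponential supermartingales are used by Freedman (1975), for norms by Pinelis (1994), and for dependent vectors under a uniform mixing condition by Blanchard and Zadorozhnyi (2017). Capping large increments goes back to Fuk and Nagaev (1971), and we test conditional laws on Lipschitz functions as Dedecker and Prieur (2005) do. Tail bounds that separate total from directional variance are given by Einmahl and Li (2008) for independent vectors and by Janz (2026) for martingales with bounded increments. The link between Lepski's method and penalisation is known too; see Birgé (2001) and Chagny (2013). Our contribution is Lemma 3.1, which applies directly to dependent unbounded vectors, and the short proof it permits.

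Section 2 puts the two models in a common form and reduces the problem to one maximal deviation. Section 3 bounds this deviation and derives the theorem. The auxiliary results are proved in full in the Appendix.

## 2 Model assumptions and notations

### 2.1 Assumptions and notations

We write $\|\cdot\|$ for the $L_2$ norm on $[0,1]$ or $[0,1]^2$, and $|\cdot|$ for the Euclidean norm. Let $\{\phi_j\}_{j\ge1}$ be an orthonormal system and $[f]_j=\int f\phi_j$. For $r>0$ and a positive non-increasing sequence $\mathfrak a$ tending to zero, set
$$\mathcal F_{\mathfrak a}^r=\Big\{f\in L_2:\sum_{j\ge1}\mathfrak a_j^{-1}[f]_j^2\le r^2\Big\},\qquad \mathcal R_n^\star=\min_{m\ge1}\max(\mathfrak a_m,m/n).$$
Throughout, $f\in\mathcal F_{\mathfrak a}^r$ and the following assumptions of [AJ] hold, with constants $\tau,\mathfrak A\ge1$.

**(A1)** $\big\|\sum_{j\le m}\phi_j^2\big\|_\infty\le\tau^2m$ for every $m\ge1$.

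**(A2)** $\big\|\sum_{j\ge1}\mathfrak a_j\phi_j^2\big\|_\infty\le\mathfrak A^2$.

We take versions of the $\phi_j$ for which (A1) holds at every point. By monotonicity of $\mathfrak a$ and the Cauchy–Schwarz inequality,
$$\operatorname{bias}_m^2(f):=\sum_{j>m}[f]_j^2\le r^2\mathfrak a_m,\qquad \Big\|\sum_{j\ge1}[f]_j\phi_j\Big\|_\infty\le r\mathfrak A.$$

### 2.2 Observations

We observe $(U_i,Y_i)$ for $1\le i\le n$, where
$$Y_i=g(U_i)+\sigma\varepsilon_i .$$
The process $(U_i)_{i\in\mathbb Z}$ is strictly stationary, with marginal density $p$ on $[0,1]$. The errors $\varepsilon_i$ are i.i.d. with mean zero and variance one, and are independent of $(U_i)$.

**Non-parametric regression.** Here $g=f$, $p=1$, $\sigma>0$ and $\mathbb E\varepsilon_1^6<\infty$, and $\{\phi_j\}$ is an orthonormal basis. We set
$$f_0=0,\qquad G=r\mathfrak A,\qquad t_n=n^{1/4},\qquad c=\frac1{576(1+r\mathfrak A/\sigma)}.$$

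**Non-parametric density estimation.** Here $p=f$, $g=1$ and $\sigma=0$, so that $Y_i=1$, and $\{1\}\cup\{\phi_j\}$ is an orthonormal basis. We set
$$f_0=1,\qquad G=1,\qquad t_n=1,\qquad c=\frac1{72}.$$

Put $\sigma_Y^2=\mathbb EY_1^2$ and $M=2G+\sigma$. In both models $f=gp=f_0+\sum_j[f]_j\phi_j$ and $[f]_j=\mathbb E\,Y_1\phi_j(U_1)$. Moreover,
$$\|g\|_\infty\le G,\qquad\|p\|_\infty\le1+r\mathfrak A,\qquad 4cM\le\sigma_Y\le M.\tag{2.1}$$
The lower bound on $\sigma_Y$ holds because $\sigma_Y\ge\sigma$ in regression and $\sigma_Y=1$ for densities.

### 2.3 Methodology and background

Define
$$\widehat{[f]}_j=\frac1n\sum_{i=1}^nY_i\phi_j(U_i),\qquad \hat f_m=f_0+\sum_{j\le m}\widehat{[f]}_j\phi_j,\qquad f_m=f_0+\sum_{j\le m}[f]_j\phi_j.$$
The penalty of dimension $m$ is $\lambda m$, where, for a constant $\kappa>0$,
$$\lambda=\frac{\kappa\tau^2\hat\sigma_Y^2}{n},\qquad\hat\sigma_Y^2=\frac1n\sum_{i=1}^nY_i^2.$$
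In the density model $\hat\sigma_Y^2=1$. As in [AJ], $\hat m$ is the smallest minimiser over $1\le m\le n$ of
$$\Upsilon_m+\lambda m,\qquad\Upsilon_m=\max_{m\le k\le n}\big\{\|\hat f_m-\hat f_k\|^2-\lambda k\big\}.$$
The first step is deterministic.

**Lemma 2.1.** *The dimension $\hat m$ is the smallest maximiser of $A_m=\sum_{j\le m}\widehat{[f]}_j^2-\lambda m$ over $1\le m\le n$. For every $m$ in this range,*
$$\|\hat f_{\hat m}-f\|^2\le61\operatorname{bias}_m^2(f)+12\lambda m+16\max_{1\le k\le n}\Big(\|\hat f_k-f_k\|^2-\tfrac34\lambda k\Big)_+ .$$

It remains to show that the last term has expectation of order $1/n$.

## 3 Dependent observations

Let $d_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The β-mixing coefficient of a σ-field $\mathcal G$ and a random element $X$ of a Polish space is
$$\beta(\mathcal G,X)=\mathbb E\,d_{TV}(P_{X|\mathcal G},P_X).$$
This is the definition of Volkonskii and Rozanov (1959). It agrees with the definition by partitions used in [AJ]; see Bradley (2007, Chapter 3). The sequence $\beta_h=\beta\big(\sigma(U_i:i\le0),(U_i)_{i\ge h}\big)$ is non-increasing and bounded by one. The hypotheses of [AJ] on the dependence are as follows.

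**(D)** Each pair $(U_0,U_h)$, $h\ge1$, has a density $p_h$, and $\sup_{h\ge1}\|p_h-p\otimes p\|\le\gamma<\infty$.

**(M)** There are positive integers $q_n$ and a constant $L$ such that, for all $n\ge1$,
$$n(q_nt_n)^2\exp\Big(-\frac{c\sqrt n}{q_nt_n}\Big)\le L,\qquad n^2\beta_{q_n+1}\le L.$$

Condition (M) is that of Corollary 4.7 in [AJ] for densities, and of their Corollary 4.13 for regression. They also ask that $(q_n)$ be unbounded and that $\sum_h(h+1)\beta_h<\infty$. We do not need to assume either.

From now on $C$ and $C_0$ denote positive constants depending only on $\tau$, $r\mathfrak A$, $\gamma$, $L$ and, in regression, on $\sigma$ and $\mathbb E\varepsilon_1^6$. The value of $C$ may change from line to line.

The next lemma takes the place of both the coupling and Talagrand's inequality.

**Lemma 3.1.** *Let $V_1,\dots,V_J$ be random vectors in $\mathbb R^k$ with $\mathbb EV_l=0$, adapted to a filtration $(\mathcal G_l)_{0\le l\le J}$. Let $H,s>0$ satisfy*
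$$\sum_l\mathbb E|V_l|^2\le H^2,\qquad\sum_l\sup_{|u|\le1}\mathbb E\langle u,V_l\rangle^2\le s^2.$$
*Let $\delta_l\ge0$ be $\mathcal G_{l-1}$-measurable and such that, almost surely,*
$$\int\psi\,dP_{V_l|\mathcal G_{l-1}}\le\mathbb E\psi(V_l)+\delta_l\quad\text{for all 1-Lipschitz }\psi:\mathbb R^k\to\mathbb R.\tag{3.1}$$
*Then, with $\Delta=\sum_l\{(|V_l|-s)_++3\delta_l\}$,*
$$\mathbb E\Big(\Big|\sum_lV_l\Big|^2-6H^2-20\Delta^2\Big)_+\le55\,s^2e^{-H/(4s)}.$$

We apply it to block sums of the vectors $\xi_i^k=(Y_i\phi_j(U_i)-[f]_j)_{j\le k}$, which satisfy
$$n^2\|\hat f_k-f_k\|^2=\Big|\sum_{i=1}^n\xi_i^k\Big|^2.$$
One estimate of their covariance matrices supplies both variance bounds.

**Lemma 3.2.** *Under (D) and (M) there is $C_0$ such that, for all $k\ge1$, all finite $I\subset\mathbb Z$ and all $|u|\le1$,*
$$\mathbb E\Big|\sum_{i\in I}\xi_i^k\Big|^2\le\#I\,\big(\tau^2\sigma_Y^2k+C_0k^{5/6}\big),\qquad\mathbb E\Big\langle u,\sum_{i\in I}\xi_i^k\Big\rangle^2\le\#I\;C_0k^{1/3}.$$
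*Moreover, $\operatorname{Var}(\hat\sigma_Y^2)\le C/n$.*

The leading term $\tau^2\sigma_Y^2k$ is the same as for independent data. This is why the penalty can ignore the mixing coefficients. The two lemmas together give the following bound.

**Proposition 3.3.** *Under (D) and (M), for all $n\ge1$,*
$$\mathbb E\max_{1\le k\le n}\Big(\|\hat f_k-f_k\|^2-25\tau^2\sigma_Y^2\frac kn\Big)_+\le\frac Cn.$$

**Theorem 3.4.** *In either model, assume (A1), (A2), (D) and (M), and let $f\in\mathcal F_{\mathfrak a}^r$ and $\kappa\ge36$. Then for all $n\ge1$,*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le\min_{1\le m\le n}\Big\{61\operatorname{bias}_m^2(f)+12\kappa\tau^2\sigma_Y^2\frac mn\Big\}+\frac Cn.\tag{3.2}$$
*In particular,*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le(61r^2+12\kappa\tau^2\sigma_Y^2+C)\,\mathcal R_n^\star\qquad\text{whenever }\mathcal R_n^\star\le1.\tag{3.3}$$
*There is also an integer $n_o$, depending only on $\mathfrak a$ and the parameters of $C$, such that*
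$$\mathbb E\|\hat f_{\hat m}-f\|^2\le(61r^2+13\kappa\tau^2\sigma_Y^2)\,\mathcal R_n^\star\qquad\text{for all }n\ge n_o.\tag{3.4}$$

*Proof.* Let $B$ be the event $\{27\hat\sigma_Y^2<25\sigma_Y^2\}$. Chebyshev's inequality, Lemma 3.2 and (2.1) give $P(B)\le C/n$. Since $\frac34\kappa\ge27$, we have for $k\le n$
$$\tfrac34\lambda k\ge25\tau^2\sigma_Y^2\frac kn-25\tau^2\sigma_Y^2\mathbf 1_B.$$
By Proposition 3.3, the maximum in Lemma 2.1 therefore has expectation at most $C/n$. As $\mathbb E\lambda=\kappa\tau^2\sigma_Y^2/n$, this proves (3.2).

If $\mathcal R_n^\star\le1$, any dimension attaining $\mathcal R_n^\star$ is at most $n$. Inserting it in (3.2) gives the bound $(61r^2+12\kappa\tau^2\sigma_Y^2)\mathcal R_n^\star+C/n$. Now (3.3) follows from $n\mathcal R_n^\star\ge1$.

Finally, $\mathcal R_n^\star\to0$, and $n\mathcal R_n^\star\to\infty$ because $n\mathcal R_n^\star\ge\min(K,n\mathfrak a_K)$ for every integer $K\ge1$. Together with $\sigma_Y\ge4cM$, this gives (3.4). ∎

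### 3.1 Non-parametric density estimation

Take $\kappa=288$, as in [AJ]. Since $\sigma_Y=1$, inequality (3.4) bounds the maximal risk over the densities in $\mathcal F_{\mathfrak a}^r$ by a numerical multiple of $\max(r^2,\tau^2)\mathcal R_n^\star$ for $n\ge n_o$. This gives their Theorem 4.8, whose constant contains a further term depending on the mixing coefficients. (That theorem prints $r$ for $r^2$. Their Proposition 2.2, from which it is deduced, has $r^2$.)

### 3.2 Non-parametric regression

Take $\kappa=1152$, as in [AJ]. Since $\sigma_Y^2\le\sigma^2+r^2\mathfrak a_1$, the bounds (3.3) and (3.4) are uniform over $\mathcal F_{\mathfrak a}^r$. They give Theorem 4.16 of [AJ], with the parameters $\gamma$ and $L$ entering either the constant or the threshold $n_o$.

**Remark 1.** The printed statement of Theorem 4.16 lists the mixing parameters in neither place, although they appear in Corollary 4.13, on which it rests. They cannot be omitted from both.

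To see this, fix $n$ and let $U_i=(X_i+\zeta_i)/2$. Here the $X_i$ are i.i.d. uniform on $[0,1]$, and $(\zeta_i)$ is an independent stationary Markov chain on $\{0,1\}$ that changes state with probability $1/(2n)$. This design mixes geometrically and satisfies (D) and (M). With probability at least $1/4$, all of $U_1,\dots,U_n$ lie in $[0,1/2)$. Take the Haar basis, $\mathfrak a_j=j^{-3}$, and a fixed non-zero $f\in\mathcal F^r_{\mathfrak a}$ vanishing on $[0,1/2)$. Every estimator then has risk at least $\|f\|^2/4$ at $f$ or at $-f$, whereas $\mathcal R_n^\star\to0$.

**Conclusions.** Independent observations are included, with $\gamma=0$ and $q_n=1$. For them [AJ] use $\kappa=36$ in density estimation and $\kappa=144$ in regression, and they multiply both values by eight under dependence. Theorem 3.4 shows that this increase is unnecessary: one estimator attains the rate $\mathcal R_n^\star$ in both situations.

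## A Appendix: Proofs of Section 2

**Proof of Lemma 2.1.** By orthonormality,
$$\Upsilon_m+\lambda m=\max_{m\le k\le n}A_k-A_m.$$
This quantity is non-negative, vanishes at the smallest maximiser of $A$, and is positive at every smaller index. The first claim follows.

Write $k=\hat m$, $T_j=\|\hat f_j-f_j\|^2$, $b=\operatorname{bias}_m^2(f)$ and $W=\max_{1\le j\le n}(T_j-\frac34\lambda j)_+$. We use $A_k\ge A_m$ in two cases.

If $k\le m$, then $\sum_{k<j\le m}\widehat{[f]}_j^2\le\lambda m$, so $\sum_{k<j\le m}[f]_j^2\le2\lambda m+2(T_m-T_k)$. Hence
$$\|\hat f_k-f\|^2\le2T_m+2\lambda m+b\le2W+\tfrac72\lambda m+b.$$

If $k>m$, the inequality $(x+y)^2\le\frac54x^2+5y^2$ gives
$$\lambda(k-m)\le\sum_{m<j\le k}\widehat{[f]}_j^2\le\tfrac54T_k+5b.$$
Therefore $16T_k\le16W+12\lambda k\le16W+15T_k+60b+12\lambda m$. It follows that
$$\|\hat f_k-f\|^2\le T_k+b\le16W+61b+12\lambda m.\qquad∎$$

## B Appendix: Proofs of Section 3

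**Proof of Lemma 3.1.** Dividing $V_l$, $\delta_l$ and $H$ by $s$, we may assume $s=1$. The function $N$ of (1.1) is 1-Lipschitz. Inequality (1.1) follows from $N\ge2H$ and
$$N(x+v)=\sqrt{N(x)^2+2\langle x,v\rangle+|v|^2}\le N(x)+\frac{2\langle x,v\rangle+|v|^2}{2N(x)}.$$
The function $\chi(z)=e^{\min(z,1)}$ is non-decreasing and 3-Lipschitz, and $\chi(z)\le1+z+z^2$ for all real $z$. Hence
$$\psi_x(v):=\chi\big(N(x+v)-N(x)\big)$$
is 3-Lipschitz in $v$. With $u=x/N(x)$, so that $|u|\le1$, inequality (1.1) yields
$$\psi_x(v)\le1+\langle u,v\rangle+\langle u,v\rangle^2+\frac{3|v|^2}{4H}.$$
Since $\mathbb EV_l=0$, we get $\mathbb E\psi_x(V_l)\le1+\eta_l$ for every $x$, where
$$\eta_l=\sup_{|u|\le1}\mathbb E\langle u,V_l\rangle^2+\frac{3\,\mathbb E|V_l|^2}{4H},\qquad\sum_l\eta_l\le1+\frac{3H}4.$$

Let $S_l=V_1+\dots+V_l$ and $S_0=0$. As $S_{l-1}$ is $\mathcal G_{l-1}$-measurable, (3.1) gives
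$$\mathbb E\big[\psi_{S_{l-1}}(V_l)\mid\mathcal G_{l-1}\big]\le1+\eta_l+3\delta_l\le e^{\eta_l+3\delta_l}.$$
By successive conditioning,
$$\mathbb E\prod_{l=1}^J\psi_{S_{l-1}}(V_l)\,e^{-3\delta_l}\le e^{1+3H/4}.$$
We have $\min(z,1)=z-(z-1)_+$ and $N(S_l)-N(S_{l-1})\le|V_l|$. So, by telescoping, the product is at least $\exp(N(S_J)-2H-\Delta)$. Thus $R=N(S_J)-3H-\Delta$ satisfies $\mathbb Ee^R\le e^{1-H/4}$.

Finally, $(3H+y)^2\le10(H^2+y^2)$ and $R_+^2\le e^R$ give
$$|S_J|^2\le(3H+\Delta+R_+)^2-4H^2\le6H^2+20\Delta^2+20e^R.$$
The claim follows because $20e<55$. ∎

**Proof of Lemma 3.2.** Apply (M) with $n=h^2$. If $q_n\le h$, its second part gives $\beta_{h+1}\le Lh^{-4}$. If $q_n>h$, its first part gives $h^4\le e^cL\le2L$. In both cases $\beta_{h+1}\le2Lh^{-4}$, so
$$\sum_{h\ge1}\beta_h\le\sum_{h\ge1}\beta_h^{1/3}\le C.$$

Put $\Phi=(\phi_1,\dots,\phi_k)^\top$ and $\Gamma_h=\mathbb E\,\xi_0^k(\xi_h^k)^\top$. By (A1) and (2.1), for $|u|\le1$,
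$$\operatorname{tr}\Gamma_0\le\tau^2\sigma_Y^2k,\qquad u^\top\Gamma_0u\le\int(g^2+\sigma^2)\langle u,\Phi\rangle^2p\le C.$$
For $h\ge1$ let $w_h=p_h-p\otimes p$. Then $\|w_h\|\le\gamma$ by (D), and $\iint|w_h|\le2\beta_h$ by the definition of $\beta_h$. Integrating out the errors gives
$$\Gamma_h=\iint\Phi(x)\Phi(y)^\top g(x)g(y)\,w_h(x,y)\,dx\,dy.$$

We bound the Frobenius norm $\|\Gamma_h\|_F$ in two ways. Bessel's inequality for the orthonormal system $\{\phi_i\otimes\phi_j\}$ gives $G^2\gamma$. The triangle inequality and (A1) give $2G^2\tau^2k\beta_h$. As $\min(x,y)\le x^{2/3}y^{1/3}$, we obtain $\|\Gamma_h\|_F\le C(k\beta_h)^{1/3}$.

The covariance matrix of $\sum_{i\in I}\xi_i^k$ therefore equals $\#I\,(\Gamma_0+Q)$ for a matrix $Q$ with
$$\|Q\|_F\le2\sum_{h\ge1}\|\Gamma_h\|_F\le Ck^{1/3}.$$
The two variance bounds follow from $|\operatorname{tr}Q|\le\sqrt k\,\|Q\|_F$ and $|u^\top Qu|\le\|Q\|_F$.

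For the last claim, $\mathbb EY_0^4\le C$, and for $h\ge1$
$$\operatorname{Cov}(Y_0^2,Y_h^2)=\iint g(x)^2g(y)^2w_h(x,y)\,dx\,dy\le2G^4\beta_h.$$
Summing over the lags gives $\operatorname{Var}(\hat\sigma_Y^2)\le C/n$. ∎

**Proof of Proposition 3.3.** Write $q=q_n$ and $t=t_n$. Cut $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $q$, the last possibly shorter. For $k\le n$ put $V_l^k=\sum_{i\in I_l}\xi_i^k$. By (A1),
$$|V_l^k|\le\tau\sqrt k\sum_{i\in I_l}(2G+\sigma|\varepsilon_i|).\tag{B.1}$$
We apply Lemma 3.1 to the odd blocks and to the even blocks. In each case the σ-field preceding block $l$ is generated by the pairs $(U_i,\varepsilon_i)$ with $i\in I_1\cup\dots\cup I_{l-2}$, and is trivial for $l\le2$. By Lemma 3.2 we may take
$$H_k^2=n(\tau^2\sigma_Y^2k+C_0k^{5/6}),\qquad s_k=\max(v_k,b_k),$$
where $v_k=(C_0nk^{1/3})^{1/2}$ and $b_k=M\tau qt\sqrt k$.

*The term $\Delta$.* Let $D_l$ be the total variation distance between the law of $(U_i)_{i\in I_l}$ and its conditional law given the $U_i$ with $i\in I_1\cup\dots\cup I_{l-2}$. Then $D_l=0$ for $l\le2$, and $\mathbb ED_l^2\le\mathbb ED_l\le\beta_{q+1}$. At most $n/q$ blocks have $l\ge3$, so (M) gives
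$$\mathbb E\Big(q\sum_lD_l\Big)^2\le n^2\beta_{q+1}\le L.\tag{B.2}$$

The errors are i.i.d. and independent of $(U_i)$. Given the preceding σ-field, the errors of block $l$ therefore keep their law and stay independent of $(U_i)_{i\in I_l}$, whose conditional law is the one in the definition of $D_l$.

Let $\psi$ be 1-Lipschitz, and without loss of generality $\psi(0)=0$. Integrating $\psi(V_l^k)$ over the errors leaves a function of $(U_i)_{i\in I_l}$. By (B.1) and $\mathbb E|\varepsilon_1|\le1$, its absolute value is at most $M\tau q\sqrt k$. Hence (3.1) holds with $\delta_l=2M\tau q\sqrt k\,D_l$.

Since $2G+\sigma|\varepsilon_i|\le Mt+\sigma(|\varepsilon_i|-t)_+$, inequality (B.1) also gives
$$(|V_l^k|-s_k)_+\le\tau\sigma\sqrt k\sum_{i\in I_l}(|\varepsilon_i|-t)_+.$$
So, for both parities and all $k\le n$, the variable $\Delta$ of Lemma 3.1 is at most
$$\Delta_*=\tau\sqrt n\,\Big\{\sigma\sum_{i=1}^n(|\varepsilon_i|-t)_++6Mq\sum_lD_l\Big\}.$$
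For densities the first term vanishes. In regression $t=n^{1/4}$ and $\mathbb E(|\varepsilon_1|-t)_+^j\le t^{j-6}\,\mathbb E\varepsilon_1^6$ for $j=1,2$, so
$$\mathbb E\Big(\sum_{i=1}^n(|\varepsilon_i|-t)_+\Big)^2\le nt^{-4}\,\mathbb E\varepsilon_1^6+n^2t^{-10}(\mathbb E\varepsilon_1^6)^2\le C.$$
Together with (B.2), this shows $\mathbb E\Delta_*^2\le Cn$.

*Summation over the dimensions.* Let $S_k^o$ and $S_k^e$ be the sums of the $V_l^k$ over odd and even $l$. Set $Z_k^o=(|S_k^o|^2-6H_k^2-20\Delta_*^2)_+$, and define $Z_k^e$ in the same way. By the definitions and (2.1),
$$\frac{H_k}{4v_k}\ge\frac{k^{1/4}}4,\qquad\frac{H_k}{4b_k}\ge\frac{\sigma_Y\sqrt n}{4Mqt}\ge\frac{c\sqrt n}{qt}.$$
Lemma 3.1 and (M) now give
$$\sum_{k=1}^n\mathbb E(Z_k^o+Z_k^e)\le110\Big\{C_0n\sum_{k\ge1}k^{1/3}e^{-k^{1/4}/4}+M^2\tau^2n^2(qt)^2e^{-c\sqrt n/(qt)}\Big\}\le Cn.$$

For every $k\le n$,
$$n^2\|\hat f_k-f_k\|^2\le2|S_k^o|^2+2|S_k^e|^2\le24H_k^2+80\Delta_*^2+2(Z_k^o+Z_k^e).$$
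By (2.1) we have $24C_0k^{5/6}\le\tau^2\sigma_Y^2k+C$ for all $k$, so $24H_k^2\le25n\tau^2\sigma_Y^2k+Cn$. Consequently
$$n^2\max_{1\le k\le n}\Big(\|\hat f_k-f_k\|^2-25\tau^2\sigma_Y^2\frac kn\Big)_+\le Cn+80\Delta_*^2+2\sum_{k=1}^n(Z_k^o+Z_k^e).$$
The right-hand side has expectation at most $Cn$. ∎

## References

Asin, N. and Johannes, J. (2016). Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.

Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* 29.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112.

Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser. 36.

Blanchard, G. and Zadorozhnyi, O. (2017). Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. arXiv:1712.01934.

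Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*, 2nd ed. Springer.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*, Vol. 1. Kendrick Press.

Chagny, G. (2013). Penalization versus Goldenshluger–Lepski strategies in warped bases regression. *ESAIM Probab. Stat.* 17.

Comte, F. and Johannes, J. (2012). Adaptive functional linear regression. *Ann. Statist.* 40.

Comte, F. and Merlevède, F. (2002). Adaptive estimation of the stationary density of discrete and continuous time mixing processes. *ESAIM Probab. Stat.* 6.

Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields* 132.

Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* 360.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16.

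Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Lerasle, M. (2009). Adaptive density estimation of stationary β-mixing and τ-mixing processes. arXiv:0909.0999.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Rakhlin, A. and Sridharan, K. (2015). On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* 126.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* 107.

Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. *Theory Probab. Appl.* 4.
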